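# Almost and Exactly Budget Balanced Mechanisms with Scalar Bids for Allocation of a Divisible Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner divides one unit of a good among $n\ge3$ strategic agents, each of whom sends a single number. Under standard assumptions on the valuations, the scalar strategy Vickrey-Clarke-Groves (SSVCG) mechanism has efficient Nash equilibria, but it collects a surplus. Thirumulanathan, Vinay, Bhashyam and Sundaresan posed the design of worst-case optimal linear rebates as a program with a continuum of constraints. They approximated its value within $\tau$ by a sample of size exponential in $n$. For the surrogate valuations $\theta a^{1-\alpha}$, with $\alpha\in(0,1)$ a fixed rational, we solve this program within $\tau$ in time polynomial in $n$ and $\log(1/\tau)$. For any fixed surrogate $\theta U(a)$ admitted in their work and any fixed $\tau$, we solve it in time polynomial in $n$, given a routine that evaluates the surrogate welfare. The computed rebates never cause a deficit, and both results cover the Guo-Conitzer criterion as well as Moulin's. We then let the planner choose the surrogate and use nonlinear rebates. With an explicit admissible surrogate that depends on $n$ and $\tau$, all but a fraction $\tau$ of the surplus is returned at every bid profile. With a surrogate that is unbounded below, and hence outside their class, the budget is balanced exactly, while efficiency and voluntary participation at Nash equilibrium are retained.

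## 1. Introduction

We study how to divide a good among strategic agents whose valuation functions are private. The social planner may ask each agent for one real number, a bid. She wants the allocation to maximize the sum of the valuations. She uses payments only to provide incentives, and would like to keep as little of the money as possible.

*Example 1.* The tenants of a building share a data link that they own jointly. Charges can steer bandwidth to those who value it most, but any money that is not handed back is a loss to the group.

*Example 2.* Research groups share a computing cluster. The administrator cannot subsidize the scheme and does not seek a profit. There may be hundreds of groups, so the effort of designing the charges must grow moderately with their number.

The Vickrey-Clarke-Groves (VCG) mechanism is efficient, but it asks for entire valuation functions. Yang and Hajek [18] and Johari and Tsitsiklis [10] showed that scalar bids suffice at Nash equilibrium. In their scalar strategy VCG (SSVCG) mechanism, a bid selects a surrogate valuation function, and VCG is run on the surrogates. Maheswaran and Başar [12] obtained efficient mechanisms with proportional allocation.

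A VCG surplus can be reduced by rebates. Moulin [13] and Guo and Conitzer [9] found the worst-case optimal rebates for identical discrete goods. Moulin measures the retained money against the welfare, while Guo and Conitzer measure it against the surplus before rebates. For a divisible good, Chorppath et al. [5] designed linear rebates by sampling constraints at random, following Calafiore and Campi [3].

The work closest to ours is that of Thirumulanathan et al. [16]. They expressed the design of linear SSVCG rebates under Moulin's criterion as an uncertain convex program (UCP). Their main result, Theorems 5 and 6 of [16], is that keeping only the constraints indexed by a fine cover of the bid profiles changes the value by at most $\tau$. It is the best published guarantee for this problem known to us. The cover needs at least $(\sqrt n/\tau)^{n-1}$ points, and the resulting rebates are not guaranteed to avoid a deficit outside the sample. They left the Guo-Conitzer criterion open. They also knew of no efficient, exactly budget balanced mechanism with scalar bids; the balanced mechanisms of [11, 15] use longer messages.

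In this paper we prove the following for $n\ge3$.

1. For the surrogates $\theta a^{1-\alpha}$ with fixed rational $\alpha\in(0,1)$, which include all those simulated in [16], the UCP can be solved within $\tau$ in time polynomial in $n$ and $\log(1/\tau)$.
2. For every fixed surrogate $\theta U(a)$ allowed in [16] and every fixed $\tau$, it can be solved in time polynomial in $n$, given a routine for the surrogate welfare. No further regularity of $U$ is needed.
3. If the planner may choose $U$ in that class as a function of $n$ and $\tau$, then explicit nonlinear rebates retain at most a fraction $\tau$ of the surplus. Exact balance is impossible within the class, but is achieved by the surrogate $-\theta/a$.

The first two results (Theorem 6) hold under both criteria. The rebates satisfy feasibility and voluntary participation exactly, and the algorithm also finds $n-1$ or fewer profiles that can replace the cover. The main step behind the first result is structural. Although the search for a most violated constraint is a nonconvex problem in $n-1$ dimensions, it reduces to a search along at most $2n^2$ explicit curves.

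Section 2 gives the setting and Section 3 the optimization problem. Section 4 simplifies the constraints. Section 5 gives a sufficient condition for solving the UCP, and Section 6 applies it. Section 7 treats the choice of surrogate, and Section 8 discusses what remains open. The longer proofs are in the appendices.

## 2. The setting

### 2.1. The SSVCG mechanism

There are $n\ge3$ agents. Agent $i$ has utility $v_i(a_i)-p_i$ for a share $a_i$ and a payment $p_i$. An allocation satisfies $a_i\ge0$ and $\sum_i a_i\le1$. It is *efficient* if it maximizes $\sum_i v_i(a_i)$. A bid $\theta_i\ge0$ selects the surrogate $\theta_iU(\cdot)$. Our assumptions are those of [16].

**Assumption 1.** Each $v_i$ is concave, strictly increasing and continuously differentiable on $[0,1]$, and $v_i(0)=0$. The derivative at $0$ may be infinite, and it is infinite for at least two agents.

**Assumption 2.** On $[0,1]$, the function $U$ is strictly concave, strictly increasing and continuously differentiable. Also $U(0)=0$ and $U'(0)=\infty$.

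The planner chooses the allocation $a^*$ that attains
$$\sigma_S(\theta)=\max_a\sum_i\theta_iU(a_i),$$
allocating nothing if all bids are zero. She charges
$$p_i(\theta)=\sigma_S(\theta_{-i})-\sum_{j\ne i}\theta_jU(a_j^*)-r_i(\theta_{-i}),\tag{1}$$
where $r_i$ is the rebate. Under Assumptions 1 and 2, a Nash equilibrium exists and every Nash equilibrium is efficient, whatever the rebates [10, Cor. 1 and Prop. 2]. The surplus before rebates is
$$p_S(\theta)=\sum_i\sigma_S(\theta_{-i})-(n-1)\sigma_S(\theta).\tag{2}$$

Multiplying $U$ by a positive constant only rescales the bids, so we take $U(1)=1$ unless stated otherwise. Let $e_k$ consist of $k$ ones followed by zeros, and put
$$\hat\Theta=\{\theta:\theta_1\ge\dots\ge\theta_n\ge0\},\qquad \Theta=\{\theta\in\hat\Theta:\theta_1=1\},$$
$$B_2=p_S(e_2)=2-2U(1/2)\in(0,1).$$

**Lemma 1.** *Let $U$ satisfy Assumption 2.*

(a) *The functions $\sigma_S$ and $p_S$ are homogeneous of degree one and nondecreasing in each bid, and $\sigma_S$ is convex.*

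(b) *$0\le p_S\le\sigma_S$, and $\max_i\theta_i\le\sigma_S(\theta)\le\sum_i\theta_i$.*

(c) *Adding $\kappa\ge0$ to every bid raises $\sigma_S$ by at most $n\kappa$ and $p_S$ by at most $n^2\kappa$.*

(d) *$p_S(\theta)\ge B_2\theta_2$ on $\hat\Theta$.*

(e) *If $\theta_i\to\infty$ with the other bids fixed, then $\sigma_S(\theta)-\theta_i\to0$.*

*Proof.* Monotonicity of $p_S$ is [16, Prop. 7(a)]. The rest of (a)-(c) follows from the definitions, and (d) follows from $\theta\ge\theta_2e_2$. For (e), we have
$$0\le\sigma_S(\theta)-\theta_i=-\theta_i(1-U(a_i^*))+\sum_{j\ne i}\theta_jU(a_j^*).$$
The last sum is bounded, which forces $a_i^*\to1$. That sum then tends to zero. ∎

### 2.2. Almost budget balance

We impose two requirements.

* **(F) Feasibility:** $\sum_i r_i(\theta_{-i})\le p_S(\theta)$ for all $\theta$.
* **(VP) Voluntary participation:** every agent has nonnegative utility at every Nash equilibrium.

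An agent who bids zero has utility $r_i(\theta_{-i})$, so nonnegative rebates ensure (VP). The *worst-case ratio* of the rebates is the least $t$ such that
$$p_S(\theta)-\sum_i r_i(\theta_{-i})\le t\,D(\theta)\quad\text{for all }\theta.\tag{W}$$
Here $D=\sigma_S$ for Moulin's criterion and $D=p_S$ for the Guo-Conitzer criterion.

## 3. Linear rebates and the optimization problem

A linear rebate has the form $r_i=c_0+\sum_{k=1}^{n-1}c_k(\theta_{-i})_{[k]}$, where $[k]$ denotes the $k$th largest entry. By [16, Lem. 3], (F) and (VP) force $c_0=c_1=0$, and (VP) is then equivalent to
$$x_k:=c_2+\dots+c_k\ge0,\qquad k=2,\dots,n-1.$$
Set $x_0=x_1=x_n=0$ and $\theta_{n+1}=0$. The total rebate is linear on $\hat\Theta$. Evaluating it at the $e_k$ shows that it equals
$$L_x(\theta)=\sum_{k=1}^n(\theta_k-\theta_{k+1})y_k,\qquad y_k=kx_{k-1}+(n-k)x_k.\tag{3}$$
Since $y_1=0$, it does not depend on $\theta_1$. The UCP is
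$$t^*=\min\{t:\ x\ge0,\ \ L_x\le p_S\text{ and }p_S-L_x\le tD\text{ on }\Theta\}.\tag{4}$$
We have $0\le t^*\le1$, and (F) gives $x_k\le y_k\le p_S(e_k)\le n$. So we may confine $z=(x,t)$ to the box
$$A=[0,n]^{n-2}\times[0,2],$$
on which $0\le y_k\le n^2$.

For $D=\sigma_S$, the main result of [16] bounds by $K_1K_2K_3\varepsilon$ the error from replacing $\Theta$ with an $\varepsilon$-cover. The constants computed there satisfy $K_1K_2K_3\ge2n^{3/2}$, and $\Theta$ has $(n-1)$-dimensional volume $1/(n-1)!$. A cover fine enough to guarantee error $\tau$ by that result therefore has at least $(\sqrt n/\tau)^{n-1}$ points.

## 4. Simplification of the constraints

### 4.1. The Guo-Conitzer criterion

Under this criterion the denominator $p_S$ is not bounded away from zero on $\Theta$. The next lemma removes the difficulty by making (W) finite.

**Lemma 2.** *Let $U$ satisfy Assumption 2, and let $D=p_S$ and $x\ge0$. Then (W) is equivalent to*
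$$\sigma_S(e_{k-1})-y_k\le t\,\sigma_S(e_{k-1}),\qquad k=2,\dots,n.\tag{W$'$}$$

*Proof.* Both conditions hold if $t\ge1$, so let $t<1$. By (2),
$$p_S(\theta)=\sigma_S(\theta_{-1})-\sum_{i\ge2}[\sigma_S(\theta)-\sigma_S(\theta_{-i})]\le\sigma_S(\theta_{-1}).$$
By Lemma 1(e), the gap tends to zero as $\theta_1\to\infty$. Since $L_x$ does not depend on $\theta_1$, (W) is equivalent to $(1-t)\sigma_S(\theta_{-1})\le L_x(\theta)$ on $\hat\Theta$. The left side is convex and homogeneous, and the right side is linear. It is therefore enough to check the generators $e_k$ of the cone $\hat\Theta$. ∎

From now on, the *constraints at $\theta$* are (F) and (W) at $\theta$ under Moulin's criterion. Under the Guo-Conitzer criterion they are (F) at $\theta$ and all of (W′). The *sampled convex program* (SCP) of a finite set of profiles minimizes $t$ over $A$ subject to the constraints at those profiles. Under the second criterion it always includes (W′).

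### 4.2. Removing a small deficit

Call $z=(x,t)\in A$ *$\varepsilon$-feasible* if
$$L_x\le(1+\varepsilon)p_S\quad\text{and}\quad p_S-L_x\le(t+\varepsilon)D\quad\text{on }\hat\Theta.\tag{5}$$
As in [16], Lemma 1(a) shows that the first inequality need only be checked when $\theta_1=\theta_2=1$. For those profiles $p_S\ge B_2$.

**Lemma 3.** *If $(x,t)$ is $\varepsilon$-feasible, then $x/(1+\varepsilon)$ satisfies (F) and (VP), and its worst-case ratio is at most $t+2\varepsilon$.*

*Proof.* (F) and (VP) are immediate. The scaling lowers the total rebate by $\varepsilon L_x/(1+\varepsilon)\le\varepsilon p_S\le\varepsilon D$. ∎

## 5. Solving the uncertain convex program

A cover has to serve all candidate rebates at once. We instead let the sample depend on the candidate. A nonempty finite set of rational profiles in $\Theta$ is an *$(\varepsilon,\eta)$-witness set* for $z\in A$ if the following implication holds: if $z$ violates no constraint at these profiles by more than $\eta$, then $z$ is $\varepsilon$-feasible.

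For general $U$, we assume a routine that evaluates $\sigma_S$ at a rational profile within $2^{-b}$. A call is charged time polynomial in $b$ and the length of the profile. For $U(a)=a^{1-\alpha}$ with $\alpha$ a fixed rational, such a routine exists because Hölder's inequality gives
$$\sigma_S(\theta)=\Big(\sum_i\theta_i^{1/\alpha}\Big)^{\alpha}.\tag{6}$$
Where $B_2$ enters a parameter of an algorithm, we use a rational number between $B_2/2$ and $B_2$.

We use the ellipsoid method in the following form [7, Thm. 3.2.1 and its proof]. Given a dimension $d$, a radius $R$ and a volume $v$, the method proposes rational points one at a time. Each proposal is answered by a closed rational half-space whose interior does not contain it. After a number of rounds polynomial in $d$, $\log R$ and $\log(1/v)$, the part of the ball of radius $R$ lying in all the half-spaces has volume at most $v$. The proposals have polynomial length, and the work is polynomial in these quantities and the lengths of the answers.

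**Theorem 4.** *Let $U$ satisfy Assumption 2, fix either criterion, and let $0<\eta\le\varepsilon\le1/3$ be rational. Suppose that a procedure lists an $(\varepsilon,\eta)$-witness set for each rational $z\in A$. Then one can compute*

* *linear rebates that satisfy (F) and (VP) and have worst-case ratio at most $t^*+3\varepsilon$, and*
* *at most $n-1$ profiles whose SCP has value at least $t^*-3\varepsilon$.*

*The number of calls to the procedure and the lengths of their inputs are polynomial in $n$ and $\log(1/(\varepsilon B_2))$. The remaining work is polynomial in these quantities and the lengths of $\varepsilon$, $\eta$ and the lists.*

*Proof.* We round each constraint that we meet. The values of $p_S$ and $\sigma_S$ in it are replaced by rationals within $\eta/3$, each in the direction that weakens the constraint on $A$. A point of $A$ that satisfies the rounded constraint violates the true one by at most $\eta$. A rounded (F) reads $L_x(\theta)\le p^+$ with $p^+\ge p_S(\theta)$. A rounded (W) or (W′) reads
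$$g-L_x(\theta)\le tg',\qquad\text{with } g\le g'\text{ and }g'\ge1.$$

Put $\rho=\varepsilon B_2/(2n)$. Run the ellipsoid method with $d=n-1$, $R=n^2$ and $v=\rho^{n-1}/2$, answering a proposal $z=(x,t)$ as follows.

1. If $z\notin A$, return a violated inequality of $A$.
2. Otherwise, list a witness set. If $z$ violates one of its rounded constraints, return that constraint.
3. Otherwise, $z$ is $\varepsilon$-feasible. Record it and return $\{(x',t'):t'\le t\}$.

Let $\mathbb Y$ be the part of $A$ that satisfies all constraints returned in step 2. Let $(x^\circ,t^\circ)$ minimize $t$ on $\mathbb Y$. Then $t^\circ\le t^*\le1$. We claim that $\mathbb Y$ contains every point with
$$x=(1-\varepsilon/2)x^\circ+u,\qquad u\in[0,\rho]^{n-2},\qquad t^\circ+\varepsilon/2\le t\le t^\circ+\varepsilon.\tag{7}$$
These points lie in $A$. They satisfy the returned (F) constraints because $L_u(\theta)\le n\rho\theta_2\le(\varepsilon/2)p_S(\theta)$. They satisfy the others because
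$$g-L_x\le(1-\varepsilon/2)(g-L_{x^\circ})+(\varepsilon/2)g\le(t^\circ+\varepsilon/2)g'.$$

The set (7) has volume greater than $v$, so an answer in step 3 excludes part of it. Hence the recorded point with the least $t$ has $t<t^\circ+\varepsilon$. Lemma 3 turns it into the required rebates, and also gives $t^*\le t^\circ+3\varepsilon$.

Finally, solve the linear program over $\mathbb Y$. A basic optimal dual solution uses at most $n-1$ inequalities. The SCP of the corresponding profiles has value at least $t^\circ$. ∎

## 6. Application to almost budget balance

It remains to construct small witness sets.

**Proposition 5.** *Fix either criterion. Let $z\in A$ be rational, and let $\varepsilon\le1/3$ be a power of two.*

(a) *Let $U(a)=a^{1-\alpha}$ with $\alpha\in(0,1)$ a fixed rational, and let $\eta=\varepsilon(1-\alpha)/(4n)$. An $(\varepsilon,\eta)$-witness set for $z$ can be listed in time polynomial in $n$, $\log(1/\varepsilon)$ and the length of $z$.*

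(b) *Let $U$ satisfy Assumption 2, and let $\eta=B_2\varepsilon/12$. An $(\varepsilon,\eta)$-witness set for $z$ can be listed in time $(n/(\varepsilon B_2))^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ times a polynomial in the length of $z$.*

*Proof.* See Appendix A for (a) and Appendix B for (b). ∎

Taking $\varepsilon$ to be the largest power of two not exceeding $\tau/3$, we obtain our main result from Theorem 4 and Proposition 5.

**Theorem 6.** *Let $n\ge3$ and $\tau\in(0,1)$, let $U$ satisfy Assumption 2, and fix either Moulin's criterion or the Guo-Conitzer criterion. A deterministic algorithm computes linear rebates that satisfy (F) and (VP) exactly and whose worst-case ratio is within $\tau$ of the optimum $t^*$ over linear rebates. It also finds at most $n-1$ profiles whose SCP has value within $\tau$ of $t^*$. Its running time is as follows.*

(a) *If $U(a)=a^{1-\alpha}$ with $\alpha\in(0,1)$ a fixed rational, the number of bit operations is polynomial in $n$ and $\log(1/\tau)$.*

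(b) *For general $U$, given the routine for $\sigma_S$, the time is $(n/(\tau B_2))^{O(\tau^{-1}\log(2/\tau))}$.*

## 7. The choice of surrogate and exact budget balance

The planner may also choose $U$. It was observed in [16] that Moulin's ratio can be made small merely by inflating $\sigma_S$, without returning any money. We therefore use the Guo-Conitzer ratio, which is never smaller than Moulin's for feasible rebates.

Let
$$\pi(\theta_j,\theta_k)=(\theta_j+\theta_k)U(1)-\sigma_S(\theta_j,\theta_k)\ge0$$
be the surplus when only agents $j$ and $k$ bid. This amount can be paid to the other $n-2$ agents without affecting incentives. So we look for a $U$ that makes $p_S$ nearly equal to $\sum_{j<k}\pi(\theta_j,\theta_k)$. Dropping the normalization $U(1)=1$, define for $\delta\in(0,1)$
$$U_\delta(a)=\begin{cases}2\delta^{-3/2}\sqrt a,&0\le a\le\delta,\\ 3/\delta-1/a,&\delta\le a\le1.\end{cases}$$
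This function satisfies Assumption 2.

**Theorem 7.** *Let $n\ge3$.*

(a) *For $\tau\in(0,1)$, take $U=U_\delta$ with $\delta=(\tau/(24n^4))^2$, and*
$$r_i(\theta_{-i})=\frac{1-\tau/2}{n-2}\sum_{j<k;\ j,k\ne i}\pi(\theta_j,\theta_k).$$
*Then (F) and (VP) hold, and $\sum_i p_i(\theta)\le\tau\,p_S(\theta)$ for every $\theta$.*

(b) *For no $U$ satisfying Assumption 2 are there rebates with $\sum_ip_i(\theta)=0$ for all $\theta\in(0,\infty)^n$.*

*Proof.* For (a), see Appendix C. Part (b) is asserted in [16] by appeal to the Green-Laffont theorem. We give a direct proof, which shows where the assumption is used.

If the budget is balanced, then by (2), $\sigma_S$ is a sum of functions that each omit one bid. Its alternating sum over the vertices of any box in $(0,\infty)^n$ thus vanishes. Define
$$E_m(\theta)=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\sigma_S(\theta_I),$$
where $\theta_I$ has the bids outside $I$ set to zero. By continuity, $E_n\equiv0$. For $m\ge2$, Lemma 1(e) shows that $E_m\to E_{m-1}$ as $\theta_m\to\infty$, because the signs of the sets containing $m$ add up to zero. Hence $E_1\equiv0$. But $E_1=-\theta_1U(1)$. ∎

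Lemma 1(e) depends on $U(0)$ being finite. Up to an additive constant, $U_\delta(a)$ tends to $-1/a$, for which this obstruction disappears. Take $U(a)=-1/a$, with the zero bid selecting the zero function. Write $\theta_i=b_i^2$, $S=\sum_jb_j$ and $S_{-i}=S-b_i$. The allocation and the payment (1), with the pairwise rebates paid in full, become
$$a_i=\frac{b_i}{S},\qquad p_i=b_iS_{-i}-\frac2{n-2}\sum_{j<k;\ j,k\ne i}b_jb_k,\tag{8}$$
with $a=0$ if $S=0$.

The ingredients of (8) are known. The allocation and the charge $b_iS_{-i}$ belong to the family of Maheswaran and Başar [12]; see also You and Juarez [19], who study fairness in such mechanisms. The exact return of a polynomial surplus goes back to Groves and Loeb [8], and Moulin [14] used it for cost sharing. Together they supply the mechanism that was missing in [16].

**Theorem 8.** *Let $n\ge3$ and let Assumption 1 hold. In mechanism (8), the payments sum to zero at every bid profile. The Nash equilibrium allocations are exactly the efficient allocations, and (VP) holds.*

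*Proof.* Each pair $\{j,k\}$ occurs in $n-2$ rebates, and $\sum_ib_iS_{-i}=2\sum_{j<k}b_jb_k$. This proves balance. The rebates are nonnegative, which gives (VP).

If $S_{-i}>0$, the utility of agent $i$ is concave in $b_i$, with derivative
$$\frac{S_{-i}}{S^2}\big(v_i'(a_i)-S^2\big).$$
The zero profile is not an equilibrium, since any agent could take the good for free. Nor is a profile with one positive bid, since some other agent has $v_i'(0)=\infty$. Any other profile is an equilibrium exactly when $v_i'(a_i)\le S^2$ for all $i$, with equality if $a_i>0$. These are the optimality conditions for efficiency, with multiplier $S^2$.

Conversely, an efficient allocation $a$ uses the whole good and has at least two positive shares. Its multiplier $\lambda$ is therefore positive, and $b=\sqrt\lambda\,a$ is an equilibrium. ∎

## 8. Discussion

### 8.1. Summary

We replaced the exponential cover of [16] by samples that depend on the candidate rebates. For power surrogates with a fixed rational exponent, the cost is polynomial in the number of agents and the number of digits of accuracy. For any fixed surrogate satisfying Assumption 2 whose welfare can be evaluated, it is polynomial in the number of agents at each fixed accuracy.

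When the surrogate can be chosen, pairwise rebates make optimization unnecessary. Linear rebates cannot replace them in general. For $n=3$ and any $U$ satisfying Assumption 2, (W′) and (F) give
$$1-t\le x_2\le2-\sigma_S(e_2),\qquad 3x_2\le p_S(e_3)\le\sigma_S(e_2).$$
Thus $x_2\le1/2$, and the Guo-Conitzer ratio of linear rebates is at least $1/2$.

### 8.2. Possible extensions

The bound in Theorem 6(b) is not polynomial in $1/\tau$, and we do not know whether such a bound is possible for general $U$. Our running times are theoretical, and we have not tried to optimize their exponents. All the results concern a single good. Exact balance with scalar bids on a network is a natural next question.

## Appendix A. Proof of Proposition 5(a)

Put $\beta=1-\alpha$, $y_0=0$ and $w_i=y_i-y_{i-1}$. Let
$$\Delta=\Big\{a:\ a_1\ge\dots\ge a_n\ge0,\ \sum_ia_i=1\Big\}.$$
By (6), the ordered profiles with $\sigma_S=1$ are those with $\theta_i=a_i^\alpha$ for some $a\in\Delta$. At such a profile, $(p_S-L_x)/\sigma_S$ equals
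$$\Phi(a)=\sum_i\big[(1-a_i)^\alpha-w_ia_i^\alpha\big]-(n-1).$$
So we must approximate the minimum and the maximum of $\Phi$ on $\Delta$. Since $|w_i|\le n^2$,
$$|\Phi(a)-\Phi(a')|\le2n^3\|a-a'\|_\infty^\alpha\qquad\text{on }[0,1]^n.\tag{A.1}$$

The summands are S-shaped, and optimizing sums of S-shaped functions is NP-hard in general [17]. We combine two classical ideas. At an optimum, at most one free variable has the wrong curvature, as in Ginsberg [6]. Also, the blocks of an order-constrained optimum can be read from a convex hull, as in isotonic regression [1].

### A.1. The extreme profiles lie on few curves

For $\xi\in(0,1)$, define
$$G_\omega(\xi)=(1-\xi)^{-\beta}+\omega\xi^{-\beta}.$$
For $\omega>0$, put $\gamma=\omega^{1/(1+\beta)}$. Then $G_\omega$ is strictly convex, with minimum $\mu_\omega=(1+\gamma)^{1+\beta}$ at $\xi_\omega=\gamma/(1+\gamma)$. For $\mu\ge\mu_\omega$, let $\xi^-_\omega(\mu)\le\xi_\omega\le\xi_\omega^+(\mu)$ be the solutions of $G_\omega(\xi)=\mu$. For $\omega=0$, put $\mu_\omega=1$ and use only the branch $\xi_0^+(\mu)=1-\mu^{-1/\beta}$.

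Given integers $0=k_0<k_1<\dots<k_r\le n$, let *block* $j$ be $\{k_{j-1}+1,\dots,k_j\}$. Its size and slope are
$$m_j=k_j-k_{j-1},\qquad\omega_j=(y_{k_j}-y_{k_{j-1}})/m_j.$$
A *pattern* consists of such integers and a sign for each block. We require $\omega_j\ge0$ for all $j$, and $\omega_j>0$ when the sign is minus.

The *curve* $a(\mu)$ of a pattern is defined for $\mu\ge\underline\mu:=\max_j\mu_{\omega_j}$. On block $j$ its coordinates equal $\xi_j(\mu):=\xi_{\omega_j}^{\pm}(\mu)$, with the sign of that block. After $k_r$ they are zero. The curve need not stay in $\Delta$.

**Proposition 9.** *One can list, in polynomial time, at most $2n^2$ patterns with the following property. Every minimizer and every maximizer of $\Phi$ on $\Delta$ either equals $e_l/l$ for some $l$ or lies on the curve of a listed pattern.*

*Proof.* Take a minimizer or a maximizer. Divide its positive coordinates into maximal blocks of equal values $\xi_1>\dots>\xi_r$. If $r=1$, the point is some $e_l/l$. Suppose that $r\ge2$, so that all $\xi_j\in(0,1)$.

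With the blocks fixed, $\Phi$ is a constant plus $\sum_jm_jf_j(\xi_j)$, where $f_j(\xi)=(1-\xi)^\alpha-\omega_j\xi^\alpha$. Locally, the only constraint is $\sum_jm_j\xi_j=1$. Since $f_j'=-\alpha G_{\omega_j}$, there is a $\mu$ with $G_{\omega_j}(\xi_j)=\mu$ for all $j$. Define
$$\psi(\xi)=\mu\xi^\beta-\Big(\frac{\xi}{1-\xi}\Big)^\beta,\qquad\chi(\xi)=\mu-(1-\xi)^{-1-\beta}.$$
Direct computation gives
$$\omega_j=\psi(\xi_j),\qquad\psi'(\xi)=\beta\xi^{\beta-1}\chi(\xi),\qquad f_j''(\xi_j)=-\alpha G_{\omega_j}'(\xi_j)=\frac{\alpha\beta\chi(\xi_j)}{\xi_j}.\tag{A.2}$$
The function $\chi$ is strictly decreasing, and $\psi(0)=0$. So if $\chi(\xi_j)\ge0$, then $\omega_j>0$ and $\xi_j=\xi^-_{\omega_j}(\mu)$. If $\chi(\xi_j)\le0$ and $\omega_j\ge0$, then $\xi_j=\xi^+_{\omega_j}(\mu)$.

Next let $k_{j-1}<i<k_j$. Within block $j$, move a small mass evenly from the coordinates after $i$ to those up to $i$. The point stays in $\Delta$, and the derivative of $\Phi$ in this direction is
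$$-\alpha\xi_j^{-\beta}\left[\frac{y_i-y_{k_{j-1}}}{i-k_{j-1}}-\frac{y_{k_j}-y_i}{k_j-i}\right].$$
At a minimizer, $(i,y_i)$ therefore lies on or below the chord from $(k_{j-1},y_{k_{j-1}})$ to $(k_j,y_{k_j})$. At a maximizer it lies on or above that chord.

*Minimizers.* Two blocks cannot both have $f_j''(\xi_j)<0$, since moving mass between them would lower $\Phi$. Hence $\chi(\xi_j)\ge0$ for $j\ge2$, and these blocks have the sign minus. By (A.2),
$$\omega_2>\dots>\omega_r>0.$$
Also $\omega_1=y_{k_1}/k_1\ge0$. With the chord condition, this shows that $k_1,\dots,k_r$ are exactly the endpoints and corners of the least concave majorant of the points $(i,y_i)$, $k_1\le i\le k_r$. The pattern is determined by $k_1$, $k_r$ and the sign of the first block.

*Maximizers.* Two blocks cannot both have $f_j''(\xi_j)>0$. Hence $\chi(\xi_j)\le0$ for $j\le r-1$, and (A.2) gives
$$0\le\omega_1<\dots<\omega_{r-1}.$$
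These blocks have the sign plus. The last slope is positive, because either $\chi(\xi_r)\ge0$ or $\omega_r>\omega_{r-1}$. By the chord condition, $k_0,\dots,k_{r-1}$ are exactly the endpoints and corners of the greatest convex minorant of the points $(i,y_i)$, $0\le i\le k_{r-1}$. The pattern is determined by $k_{r-1}$, $k_r$ and the sign of the last block.

Each case has at most $n(n-1)$ candidates. We compute their hulls in rational arithmetic and discard those that are not patterns. ∎

### A.2. Regularity of the curves

**Lemma 10.** *Let $\xi$ be one of the branches $\xi_\omega^\pm$.*

(a) *$|\xi(\mu)-\xi(\mu')|\le\sqrt{2|\mu-\mu'|/\beta}$ for $\mu,\mu'\ge\mu_\omega$.*

(b) *The branch extends holomorphically to $\operatorname{Re}\mu>\mu_\omega$, with modulus at most $2$ there.*

*Proof.* On the range of a branch, $G_\omega$ is monotone and $G_\omega''\ge\beta$. Hence $|G_\omega(\xi)-G_\omega(\xi')|\ge\beta(\xi-\xi')^2/2$ there, which gives (a).

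Part (b) is clear for $\omega=0$. Let $\omega>0$. For real $\mu>\mu_\omega$, the lower branch is a fixed point of
$$T_\mu(\xi)=(\omega/\mu)^{1/\beta}\big(1-\mu^{-1}(1-\xi)^{-\beta}\big)^{-1/\beta}.$$
Use principal powers, and let $\operatorname{Re}\mu>\mu_\omega$ and $|\xi|\le\xi_\omega$. Then
$$|\mu^{-1}(1-\xi)^{-\beta}|<\frac1{1+\gamma}=1-\xi_\omega,\qquad|\omega/\mu|<\xi_\omega^{1+\beta}.$$
So $T_\mu(\xi)$ is holomorphic in both variables, and $|T_\mu(\xi)|<\xi_\omega$. By Rouché's theorem, $\xi-T_\mu(\xi)$ has exactly one zero in $|\xi|<\xi_\omega$, and it is simple. This zero is holomorphic in $\mu$ and extends the lower branch. For the upper branch, use
$$\xi_\omega^+(\mu)=1-\xi^-_{1/\omega}(\mu/\omega),\qquad\mu_{1/\omega}=\mu_\omega/\omega.\qquad∎$$

The inequality used for (a) also shows that bisection, with approximate values of $G_\omega$, evaluates a branch at a rational point in time polynomial in the input length and the number of digits required.

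### A.3. Searching the curves

**Lemma 11.** *In time polynomial in $n$, $\log(1/\eta)$ and the length of $z$, one can list rational points of $\Delta$ on which $\Phi$ comes within $2\eta$ of its minimum and within $2\eta$ of its maximum.*

*Proof.* Put
$$\zeta=\Big(\frac{\eta}{2n^3}\Big)^{\lceil1/\alpha\rceil},\qquad\bar\mu=n^3+\frac1\zeta,\qquad\rho=\frac{\zeta}{7n^2\bar\mu}.$$
By (A.1), a displacement of at most $\zeta$ changes $\Phi$ by at most $\eta$. List all the points $e_l/l$. Then treat each pattern of Proposition 9 in two steps.

*Step 1: polynomial approximation.* Let $d=\beta\rho^2/16$, and choose a rational $\tilde\mu\in[\underline\mu,\underline\mu+d]$. Form the intervals
$$J_0=[\underline\mu,\tilde\mu+d],\qquad J_i=\big[\tilde\mu+(5/4)^{i-1}d,\ \tilde\mu+(5/4)^id\big],\quad i\ge1,$$
stopping as soon as a right endpoint reaches $\bar\mu$. There are $O(\log(\bar\mu/d))$ of them. On each we compute rational polynomials $P_j$ with $|P_j-\xi_j|\le\rho$.

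On $J_0$, constants suffice, since each $\xi_j$ varies by at most $\rho/2$ by Lemma 10(a). For $i\ge1$, the distance from $J_i$ to $\underline\mu$ is at least $4|J_i|$. Lemma 10(b) and Cauchy's estimate give
$$|\xi_j^{(N)}|/N!\le2(4|J_i|)^{-N}\quad\text{on }J_i.$$
Interpolation at $N$ equally spaced points therefore has error at most $2\cdot4^{-N}$. Errors in the node values are amplified by at most $N^N$. So $N=O(\log(1/\rho))$ and polynomially many digits suffice.

*Step 2: choice of points.* For each interval $J$, consider
$$E_J=\Big\{\mu\in J:\ \Big|\sum_jm_jP_j(\mu)-1\Big|<2n\rho,\quad P_{j+1}(\mu)-P_j(\mu)<3\rho\ \text{ for }j<r\Big\}.$$
This set is relatively open in $J$ and has polynomially many components. Isolation of the real roots of univariate rational polynomials takes polynomial time [2, Ch. 10], and it yields a rational point $\mu$ in each component. On $J_0$ the conditions are constant, and we use the right endpoint.

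For each such $\mu$, define $b$ to equal $\max\{0,\min_{j'\le j}P_{j'}(\mu)\}$ on block $j$, and zero after $k_r$. Write $Z(\mu)=\sum_jm_j\xi_j(\mu)$. On $E_J$ we have $|Z-1|\le3n\rho$. Also $\|b-a(\mu)\|_\infty\le4n\rho$, and so $|\sum_ib_i-1|\le5n^2\rho<1$. List the point $a'=b/\sum_ib_i\in\Delta$. It satisfies
$$\|a'-a(\mu)\|_\infty\le7n^2\rho\le\zeta.\tag{A.3}$$

*Correctness.* Let $a^\circ$ be a minimizer or a maximizer. If it is some $e_l/l$, or if $a_1^\circ\ge1-\zeta$, then it is within $\zeta$ of a listed point. Otherwise $a^\circ=a(\mu^\circ)$ for a listed pattern. Since $1/n\le a_1^\circ<1-\zeta$, we have $\mu^\circ=G_{\omega_1}(a_1^\circ)\le\bar\mu$. Since $a^\circ\in\Delta$, the number $\mu^\circ$ lies in some $E_J$, and $J\subset[1,2\bar\mu]$.

Let $\mu$ be the point chosen in the same component. Along the curve $f_j'(\xi_j(\mu))=-\alpha\mu$, and hence
$$\frac{d}{d\mu}\big[\Phi(a(\mu))+\alpha\mu(Z(\mu)-1)\big]=\alpha(Z(\mu)-1)\qquad(\mu>\underline\mu).$$
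The bracket is continuous at $\underline\mu$, and $Z(\mu^\circ)=1$. Integrating within the component gives
$$|\Phi(a(\mu))-\Phi(a^\circ)|\le12n\bar\mu\rho\le\eta.$$
Together with (A.3), this proves the lemma. ∎

### A.4. The witness set

For each listed $a$, the profile with coordinates $(a_i/a_1)^\alpha$ belongs to $\Theta$ and has $(p_S-L_x)/\sigma_S=\Phi(a)$. By Lemma 1 and (3), this ratio is Lipschitz on $\Theta$ with a constant polynomial in $n$. Round the profile to a rational point of $\Theta$, changing the ratio by at most $\eta$. The rounded profiles form our set.

Suppose that no constraint at these profiles is violated by more than $\eta$. Since $\sigma_S\ge1$ on $\Theta$, we get $\min_\Delta\Phi\ge-4\eta$. Thus
$$L_x-p_S\le4n\eta=\varepsilon\beta\le\varepsilon B_2\quad\text{on }\Theta,$$
because $B_2=2-2^\alpha\ge\beta$. This gives the first inequality of (5).

Under Moulin's criterion we likewise get $\max_\Delta\Phi\le t+4\eta\le t+\varepsilon$, which is the second inequality. Under the Guo-Conitzer criterion, (W′) holds with $t+\varepsilon$ in place of $t$, because $\eta\le\varepsilon$ and $\sigma_S(e_{k-1})\ge1$. Lemma 2 then applies. ∎

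## Appendix B. Proof of Proposition 5(b)

We move the bids to a geometric grid and guess the contribution of each grid level to $L_x$. The way of counting the guesses is that of Chekuri and Khanna [4].

Let $\delta=\varepsilon/12$ and $q=1+\delta$, so that $\eta=\delta B_2$. Let $M$ be least with $\kappa:=q^{-M}\le\eta/n^2$. Then $M=O(\delta^{-1}\log(n/\eta))$. Divide $(0,1]$ into the cells
$$I_\ell=(q^{-\ell-1},q^{-\ell}]\quad(0\le\ell<M),\qquad I_M=(0,\kappa],$$
and let $h_\ell$ be the length of $I_\ell$. For integers $1\le k_0\le\dots\le k_M\le n$, put
$$\theta[k]=\sum_\ell h_\ell e_{k_\ell}\in\Theta,\qquad\text{so that}\quad L_x(\theta[k])=\sum_\ell h_\ell y_{k_\ell}.$$

*Moving to the grid.* For $\theta\in\Theta$, let $N(s)=\#\{i:\theta_i\ge s\}$. By (3), $L_x(\theta)=\int_0^1y_{N(s)}\,ds$. Choose $s_\ell\in I_\ell$ and set $k_\ell=N(s_\ell)$. If $\theta_i>0$, then $\theta[k]_i$ is an endpoint of the cell containing $\theta_i$. Otherwise it is zero. Hence
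$$\theta[k]\le q\theta+\kappa e_n,\qquad\theta\le q\theta[k]+\kappa e_n.\tag{B.1}$$
If each $s_\ell$ maximizes $y_{N(s)}$ on its cell, then $L_x(\theta[k])\ge L_x(\theta)$. If each minimizes it, then $L_x(\theta[k])\le L_x(\theta)$.

*The list.* A guess consists of

* a power of two $u\in[\eta/(2(M+1)),\,n^2]$;
* nonnegative integers $m_0,\dots,m_M$ with sum at most $3(M+1)/\delta$;
* a nondecreasing sequence $K_0,\dots,K_M$ in $\{1,q,\dots,q^M\}$.

There are at most $O(M)\,(4e(1+3/\delta))^{M+1}$ guesses, which is within the stated bound. For each guess, form two sequences.

* Put $k'_{-1}=1$. For $\ell=0,\dots,M$, let $k'_\ell$ be the least $j\in\{k'_{\ell-1},\dots,n\}$ with $h_\ell y_j\ge m_\ell u$.
* Put $k''_{M+1}=n$. For $\ell=M,\dots,0$, let $k''_\ell$ be the greatest positive integer $j\le\min\{k''_{\ell+1},K_\ell\}$ with $h_\ell y_j\le m_\ell u$.

List each of $\theta[k']$ and $\theta[k'']$ whenever its sequence exists. Suppose that no constraint at a listed profile is violated by more than $\eta$. We verify (5).

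*The first inequality.* Let $\theta_1=\theta_2=1$, so that $\eta\le\delta p_S(\theta)$. We may assume that $L_x(\theta)\ge B_2$. Choose $k$ as above with $\Lambda:=L_x(\theta[k])\ge L_x(\theta)$. Consider a guess with
$$\frac{\delta\Lambda}{2(M+1)}<u\le\frac{\delta\Lambda}{M+1},\qquad m_\ell=\lfloor h_\ell y_{k_\ell}/u\rfloor.$$
By induction, $k'$ exists and $k'_\ell\le k_\ell$. Thus $\theta[k']\le\theta[k]$, and $L_x(\theta[k'])\ge\Lambda-(M+1)u\ge(1-\delta)\Lambda$. Lemma 1 and (B.1) give
$$(1-\delta)L_x(\theta)\le p_S(\theta[k'])+\eta\le q\,p_S(\theta)+2\eta\le(1+3\delta)p_S(\theta).$$
Hence $L_x(\theta)\le(1+5\delta)p_S(\theta)\le(1+\varepsilon)p_S(\theta)$.

*The second inequality.* Under the Guo-Conitzer criterion, argue as in Section A.4. Under Moulin's criterion, let $\theta\in\Theta$ and $\sigma=\sigma_S(\theta)\in[1,n]$. We may assume that $L_x(\theta)\le\sigma$. Choose $k$ as above with $L_x(\theta[k])\le L_x(\theta)$. Consider the guess with
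$$\frac{\delta\sigma}{2(M+1)}<u\le\frac{\delta\sigma}{M+1},\qquad m_\ell=\lceil h_\ell y_{k_\ell}/u\rceil,$$
in which $K_\ell$ is the least power of $q$ that is at least $k_\ell$. By downward induction, $k''$ exists and $k_\ell\le k''_\ell\le qk_\ell$. Using (B.1) for the second bound, we obtain
$$L_x(\theta[k''])\le L_x(\theta)+\delta\sigma,\qquad p_S(\theta[k''])\ge\frac{p_S(\theta)-\eta}{q}\ge p_S(\theta)-2\delta\sigma.$$
The optimal allocation $a$ for $\theta[k'']$ is nonincreasing in $i$. Therefore
$$\sigma_S(\theta[k''])=\sum_\ell h_\ell\sum_{i\le k''_\ell}U(a_i)\le q\sum_\ell h_\ell\sum_{i\le k_\ell}U(a_i)\le q\,\sigma_S(\theta[k])\le(1+4\delta)\sigma.$$
Insert these three bounds in (W) at $\theta[k'']$, which holds up to $\eta\le\delta\sigma$. Since $t\le2$,
$$p_S(\theta)-L_x(\theta)\le(t+4\delta+4t\delta)\sigma\le(t+\varepsilon)\sigma.\qquad∎$$

## Appendix C. Proof of Theorem 7(a)

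Let $Q(\theta)=\sum_{j<k}\pi(\theta_j,\theta_k)$. We shall prove that
$$|p_S-Q|\le12n^4\sqrt\delta\,Q=(\tau/2)Q.\tag{C.1}$$
The rebates are nonnegative and sum to $(1-\tau/2)Q$. By (C.1), this sum lies between $(1-\tau)p_S$ and $p_S$, as required.

*An integral formula.* Write $\theta_j=b_j^2$. By symmetry and homogeneity, assume that $1=b_1\ge b_2\ge\dots\ge b_n$. At the price $s^2$, the surrogate demand of agent $j$ is
$$d_j(s)=\varphi(b_j/s),\qquad\varphi(u)=\min\{1,\,u,\,u^4/\delta^3\}.$$
Integrating $\theta_jU_\delta'$ by level sets gives $\theta_jU_\delta(a_j)=\int_0^\infty\min\{a_j,d_j(s)\}\,2s\,ds$. For a set $I$ of agents, put $m_I(d)=\min\{1,\sum_{j\in I}d_j\}$. Then
$$\sigma_S(\theta_I)=\int_0^\infty m_I(d(s))\,2s\,ds.$$
Indeed, the right side bounds the value of every allocation. If $\theta_I\neq0$, it is attained by $a_j=d_j(s^*)$, where $s^*$ solves $\sum_{j\in I}d_j(s^*)=1$.

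Consequently $p_S-Q=\int_0^\infty R(d(s))\,2s\,ds$, where, with $[n]=\{1,\dots,n\}$,
$$R=\sum_im_{[n]\setminus\{i\}}-(n-1)m_{[n]}-\sum_{j<k}\big(m_{\{j\}}+m_{\{k\}}-m_{\{j,k\}}\big).$$
On $[0,1]^n$, the term of the pair $\{j,k\}$ is $(d_j+d_k-1)_+$. The following facts are then immediate.

* $R(d)=0$ if $\sum_jd_j\le1$, and also if $d_1=1$ and $\sum_jd_j\le2$.
* $R$ is $3n^2$-Lipschitz in the maximum norm. In particular, $|R|\le3n^2$.

Moreover, $d_1(s)=1$ for $s\le1$, so
$$Q\ge\pi(\theta_1,\theta_2)\ge\int_0^1\varphi(b_2/s)\,2s\,ds.\tag{C.2}$$

*Case 1: $b_2\ge\sqrt\delta$.* We compare $d$ with $d_j^0(s)=\min\{1,b_j/s\}$. With $S_I=\sum_{j\in I}b_j\le n$, we have
$$\int_0^nm_I(d^0(s))\,2s\,ds=\int_0^n\min\{1,S_I/s\}\,2s\,ds=2nS_I-S_I^2.$$
In the combination that defines $R$, the linear terms cancel. The quadratic terms cancel too, because
$$(n-1)S_{[n]}^2-\sum_iS_{[n]\setminus\{i\}}^2=2\sum_{j<k}b_jb_k.$$
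Hence $\int_0^nR(d^0(s))\,2s\,ds=0$. Now $\|d(s)-d^0(s)\|_\infty\le\delta$, and $R(d(s))=0$ for $s\ge n$. Thus $|p_S-Q|\le3n^4\delta$. By (C.2), $Q\ge\varphi(b_2)\ge\sqrt\delta$, and (C.1) follows.

*Case 2: $b_2<\sqrt\delta$.* Here $nb_2<1$. The integrand $R(d(s))$ vanishes for $nb_2\le s\le1$ and for $s\ge1+nb_2$. The range $s<nb_2$ contributes at most $3n^4b_2^2$ in absolute value.

For $1<s<1+nb_2$, the vector $d(s)$ is within $nb_2$ of $e_1$, where $R$ vanishes. This range contributes at most $3n^3b_2\cdot3nb_2$. So $|p_S-Q|\le12n^4b_2^2$. On the other hand, (C.2) gives
$$Q\ge\int_{b_2}^{b_2/\sqrt\delta}2b_2\,ds\ge b_2^2/\sqrt\delta.$$
This proves (C.1). ∎
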